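# A short proof of the oracle inequalities for pointwise estimation of a conditional density

Claude

*Autonomous unpublished manuscript*

*Abstract:* Bertin, Lacour and Rivoirard estimated the conditional density of $Y$ given $X=x$ by kernel and projection rules tuned with the Goldenshluger–Lepski method. They derived oracle inequalities for both rules from Talagrand's inequality. We give a short proof that quotes no concentration theorem. All random terms are controlled by one elementary lemma, obtained by expanding a square in a Hilbert space. For projection rules, a change of basis also removes the perturbation analysis of inverse Gram matrices. We recover the original constants and probability bounds for every positive value of the tuning parameter. For projection rules, we obtain a smaller bias constant and allow a smaller penalty.

## 1. Introduction

### 1.1 Motivation

Let $(X,Y)$ be a random vector of $\mathbb R^{d_1}\times\mathbb R^{d_2}$ with a density. Write $f_X$ for the density of $X$ and $f(t,\cdot)$ for the density of $Y$ given $X=t$. From independent copies of $(X,Y)$, one wishes to recover $f(x,\cdot)$ in $\mathbb L_2$ at one prescribed point $x$.

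Kernel estimation of $f$ goes back to Rosenblatt (1969). Brunel, Comte and Lacour (2007) and Efromovich (2007) obtained oracle inequalities for risks integrated over the covariate. Bertin, Lacour and Rivoirard (2016), henceforth BLR, treated a fixed $x$ with the selection method of Goldenshluger and Lepski (2011). Their main results are oracle inequalities for a kernel rule (their Theorems 1 and 2) and for a projection rule (their Theorem 3). Their adaptive rates come from inserting approximation bounds into these inequalities. We revisit neither that step nor their lower bounds.

The only proof of these oracle inequalities that we know is the original one. It rests on the inequality of Talagrand (1996), in the form of Klein and Rio (2005). For projections it adds an expansion of the inverse Gram matrix and two separate applications of Bernstein's inequality.

There is a reason for so strong a tool. The penalty exceeds the bound on the standard deviation only by a factor $1+\eta$, with $\eta>0$ arbitrary, and yet it must be valid outside an event of superpolynomially small probability. The familiar vector inequalities of Bernstein type, such as those of Pinelis (1994), measure deviations by the total variance and would cost a power of $\log n$. One has to use the fact that each single direction carries a small share of the variance.

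### 1.2 Our strategy and our contributions

The proof has two ingredients.

1. **The norm is replaced by a minimum of quadratic functions**, $\Phi(z)=\min_{t\ge1}\frac12(t+\|z\|^2/t)$. Adding a vector $\xi$ to $z$ increases $\Phi$ by at most $\langle a,\xi\rangle+\frac12\|\xi\|^2$, where $\|a\|\le1$ and $a$ depends only on $z$. The linear term sees the variance in one direction, and the quadratic term gives the sharp leading constant. Markov's inequality then yields Lemma 2, which replaces both Talagrand's and Bernstein's inequalities.

2. **The projection estimator is analysed in a basis orthonormal for the design, with all elements but one vanishing at $x$.** The error at $x$ is then a single coefficient of a linear system whose right-hand side is a centred empirical mean. The matrix of the system need only be within a fixed distance of the identity.

The second point also improves the result. The ratio $\sup f_X/\inf f_X$ near $x$ enters the bias constant only through its square root. It can be removed from the penalty for every polynomial degree, which BLR noted for degree zero.

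Both ingredients have antecedents. The function $\Phi$ is Huber's function plus $1/2$, and summing its increments gives a form of the regret bound for online gradient descent. The use of such bounds to prove tail inequalities is due to Rakhlin and Sridharan (2017); see also Cutkosky (2019). Up to numerical constants, Lemma 2 is a consequence of Talagrand's inequality, so we claim no novelty for its statement. Janz (2026) obtains martingale bounds with both variance parameters from a log-determinant supermartingale. Orthonormalising for the design and centring the residual are standard in least squares; see Cohen, Davenport and Leviatan (2013) and Hsu, Kakade and Zhang (2014). The estimators, the selection argument of Section 2 and the control of the bias through a local operator bound are taken from BLR, and the kernel moment bounds are a condensed form of theirs. Everything needed is proved below.

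One hypothesis needs care. For projections, BLR use that the cell containing $x$ lies in the neighbourhood on which their assumptions hold. Their condition on the models misses this by a factor of two at the coarsest resolution. We state the inclusion explicitly, and we show that their theorem fails without it.

### 1.3 Overview and notations

Section 2 recalls the selection method and Section 3 lists the assumptions. Sections 4 and 5 state the results, which are proved in Section 6. Appendix A proves Lemma 2 and Appendix B gives the counterexample just mentioned.

Let $n\ge2$ and $d=d_1+d_2$. The first sample is $(X_i,Y_i)_{i\le n}$, and $P_nU=n^{-1}\sum_{i\le n}U(X_i,Y_i)$. An independent second sample $X_{n+1},\dots,X_{2n}$ provides an estimator $\hat f_X$ of $f_X$. For $A>0$ and a sequence $k_n>1$ tending to infinity, let
$$V=V_n(x)=x+[-2A/k_n,\,2A/k_n]^{d_1}.$$
For a function $g$ of $(t,y)$, put
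$$\|g\|_{t,2}=\|g(t,\cdot)\|_2,\qquad \|g\|_V=\sup_{t\in V}\|g\|_{t,2}.$$
For $f$, $f_X$, $\hat f_X$ and $\hat f_X-f_X$, the norm $\|\cdot\|_\infty$ is taken with the covariate restricted to $V$. We set $\delta=\inf_Vf_X$ and $\hat\delta=\inf_V|\hat f_X|$. Finally, for $q\ge1$, we write $[Z]_q=(\mathbb E|Z|^q)^{1/q}$ and $R_x(\hat f,q)=\big[\|\hat f-f\|_{x,2}\big]_q$.

## 2. Methodology

Consider finitely many estimators $\hat f_m$, auxiliary estimators $\hat f_{m,m'}=\hat f_{m',m}$ and a penalty $\sigma$. The Goldenshluger–Lepski rule selects a minimiser $\hat m$ of $\mathcal A(m)+\sigma(m)$, where
$$\mathcal A(m)=\max_{m'}\big\{\|\hat f_{m'}-\hat f_{m,m'}\|_{x,2}-\sigma(m')\big\}_+ .$$

**Lemma 1.** *Suppose that functions $g_m$, $g_{m,m'}$ and a number $c\in[0,1]$ satisfy, for all $m,m'$,*
$$\|\hat f_{m'}-g_{m'}\|_{x,2}\le c\,\sigma(m'),\qquad \|\hat f_{m,m'}-g_{m,m'}\|_{x,2}\le(1-c)\,\sigma(m').\tag{2.1}$$
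*Then, for every $m$,*
$$\|\hat f_{\hat m}-f\|_{x,2}\le\|g_m-f\|_{x,2}+2\max_{m'}\|g_{m'}-g_{m,m'}\|_{x,2}+(2+c)\,\sigma(m).$$

*Proof.* Passing through $\hat f_{m,\hat m}=\hat f_{\hat m,m}$ gives
$$\|\hat f_{\hat m}-\hat f_m\|_{x,2}\le\mathcal A(m)+\sigma(\hat m)+\mathcal A(\hat m)+\sigma(m)\le2\mathcal A(m)+2\sigma(m).$$
By (2.1), $\mathcal A(m)\le\max_{m'}\|g_{m'}-g_{m,m'}\|_{x,2}$ and $\|\hat f_m-f\|_{x,2}\le c\,\sigma(m)+\|g_m-f\|_{x,2}$. ∎

## 3. Assumptions

The assumptions are those of BLR.

- $(H_1)$ $\|f\|_\infty<\infty$.
- $(H_2)$ $\|f_X\|_\infty<\infty$.
- $(H_3)$ $0<\delta\le1$.

Since each $f(t,\cdot)$ integrates to one, $\|f\|_V^2\le\|f\|_\infty$. The preliminary estimator satisfies $\hat\delta>0$ and, for every $\lambda>0$,
$$\mathbb P\Big(\sup_V\big|f_X/\hat f_X-1\big|>\lambda\Big)\le\kappa(\lambda)\,e^{-(\log n)^{3/2}},\tag{3.1}$$
where the function $\kappa$ depends only on $f_X$. If $f_X$ is known, one takes $\hat f_X=f_X$ and $\kappa=0$.

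Throughout, $\eta>0$ is arbitrary. The families of bandwidths and models may depend on the second sample. When they are deterministic, the brackets $[\cdot]_q$ around the minima in (4.2) and (5.5) can be dropped.

## 4. Kernel rules

### 4.1 Kernel estimator

Let $K(u,v)=K^{(1)}(u)K^{(2)}(v)$ be bounded and integrable, with integral one and with $K^{(1)}$ supported in $[-A,A]^{d_1}$. For $h=(h_1,\dots,h_d)$, put
$$h_X=\prod_{i\le d_1}h_i,\qquad h_Y=\prod_{i>d_1}h_i,\qquad K_h(z)=\frac{K(z_1/h_1,\dots,z_d/h_d)}{h_Xh_Y}.$$
The rescaled factors $K^{(1)}_h$ and $K^{(2)}_h$ are defined likewise. The family $\mathcal H_n$ obeys the following condition.

$(CK)$ For $h\in\mathcal H_n$, all $1/h_i$ are positive integers, $h_i\le1/k_n$ for $i\le d_1$, and
$$\frac1{h_X}\le\frac{\hat\delta n}{(\log n)^3},\qquad(\log n)^2\le\frac1{h_Y}\le n .$$

Define
$$\hat f_h(x,y)=\frac1n\sum_{i=1}^n\frac{K_h(x-X_i,\,y-Y_i)}{\hat f_X(X_i)},\qquad 
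\sigma(h)=\frac{(1+\eta)(1+\|K\|_1)\|K\|_2}{\sqrt{\hat\delta nh_Xh_Y}},$$
where terms with $X_i\notin V$ are zero. Define $\hat f_{h,h'}$ in the same way, with $K_h*K_{h'}$ in place of $K_h$. Let $\hat f=\hat f_{\hat h}$ be the estimator selected as in Section 2.

### 4.2 Oracle inequalities for kernel rules

**Theorem 1** (BLR, Theorems 1 and 2). *Assume $(H_1)$, $(H_3)$, $(CK)$ and (3.1). With probability at least $1-Ce^{-(\log n)^{5/4}}$,*
$$\|\hat f-f\|_{x,2}\le\min_{h\in\mathcal H_n}\Big\{C_1\|K_h*f-f\|_V+\frac{C_2}{\sqrt{\hat\delta nh_Xh_Y}}\Big\}+\frac{C_3}\delta\|\hat f_X-f_X\|_\infty,\tag{4.1}$$
*where $C$ depends only on $K,\eta,\|f\|_\infty,\kappa$, and*
$$C_1=1+2\|K\|_1,\quad C_2=(1+\eta)\|K\|_2(3+2\|K\|_1),\quad C_3=2\|f\|_\infty^{1/2}\|K\|_1(3+2\|K\|_1).$$
*Moreover, for every $q\ge1$,*
$$R_x(\hat f,q)\le\Big[\min_{h\in\mathcal H_n}\Big\{C_1\|K_h*f-f\|_V+\frac{\sqrt2\,C_2}{\sqrt{\delta nh_Xh_Y}}\Big\}\Big]_q+\frac{C_3}\delta\big[\|\hat f_X-f_X\|_\infty\big]_q+\frac{\tilde C}{\sqrt n},\tag{4.2}$$
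*where $\tilde C$ depends only on $q$ and the parameters of $C$.*

For known $f_X$, the terms in $C_3$ vanish and no constant depends on $f_X$. This is Theorem 1 of BLR. The general case is their Theorem 2.

## 5. Projection rules

As in Theorem 3 of BLR, we take $d_1=d_2=1$ for projection rules.

### 5.1 Models

Fix a degree $r\ge0$. For $m=(m_1,m_2)$, cut $[x-2A,x+2A)$ into $2^{m_1}$ equal cells, closed on the left and open on the right. Let $F_{m_1}$ be the space of piecewise polynomials of degree at most $r$ on this partition. Its dimension is $D_{m_1}=(r+1)2^{m_1}$.

Let $I_m$ be the cell containing $x$, and let $\mathcal P_m$ be the space of polynomials of degree at most $r$ on $I_m$, extended by zero. Let $\varphi=(\varphi_0,\dots,\varphi_r)^\top$ be the orthonormal Legendre basis of $\mathcal P_m$. Since $\varphi_j^2\le(2j+1)/|I_m|$,
$$\sum_j\varphi_j^2\le\frac{(r+1)^2}{|I_m|}=\phi_1D_{m_1},\qquad\text{where }\phi_1=\frac{r+1}{4A}.\tag{5.1}$$

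In the second variable, $(H_{m_2})$ is an increasing family of subspaces of $\mathbb L_2(\mathbb R)$, of finite dimensions $D_{m_2}$. Each has an orthonormal basis $(\psi_k)$ with $\sum_k\psi_k^2\le\phi_2D_{m_2}$. Let $\Pi$ be the orthogonal projection onto $H_{m_2}$, and put $\tau_v=\sum_k\psi_k(v)\psi_k$. Then
$$\|\tau_v\|_2^2\le\phi_2D_{m_2},\qquad\langle a,\tau_v\rangle=(\Pi a)(v)\quad\text{for }a\in\mathbb L_2(\mathbb R).\tag{5.2}$$

We write $\mathcal K_m$ for the orthogonal projection onto $F_{m_1}\otimes H_{m_2}$ with respect to $f_X(u)\,du\,dy$. It acts separately on each cell. The finite family $\mathcal M_n$ obeys the following condition.

$(CM)$ For $m\in\mathcal M_n$, we have $I_m\subset V$ and
$$k_n(r+1)\le D_{m_1}\le\frac{\hat\delta n}{(\log n)^3},\qquad(\log n)^2\le D_{m_2}\le n .$$

BLR impose the displayed inequalities and use $I_m\subset V$ as a consequence of $2^{m_1}\ge k_n$. Since $I_m=[x,x+4A2^{-m_1})$, the inclusion in fact means $2^{m_1}\ge2k_n$. At most one value of $m_1$ is affected, and Appendix B shows that the inclusion cannot be omitted. One may instead keep that value and double the length of $V$ in all definitions; the proof is the same.

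### 5.2 Projection estimator

Let $\hat G=P_n[\varphi(X)\varphi(X)^\top]$. If its smallest eigenvalue exceeds $(1+\eta)^{-2/5}\hat\delta$, set
$$\hat f_m(u,\cdot)=\varphi(u)^\top\hat G^{-1}P_n[\varphi(X)\tau_Y].\tag{5.3}$$
Otherwise set $\hat f_m=0$. Put $\hat f_{m,m'}=\hat f_{m\wedge m'}$, with the minimum taken coordinatewise, and
$$\sigma(m)=\hat\chi\sqrt{\frac{D_{m_1}D_{m_2}}{\hat\delta n}}.$$
With $\chi_0=2(1+\eta)\sqrt{\phi_1\phi_2}$, we allow either of the choices
$$\hat\chi=\chi_0\sqrt{(r+1)\|\hat f_X\|_\infty/\hat\delta}\qquad\text{or}\qquad\hat\chi=\chi_0 .$$
The first is that of BLR and is never smaller than the second. Let $\tilde f=\hat f_{\hat m}$ be the estimator selected as in Section 2.

### 5.3 Oracle inequality for projection estimators

**Theorem 2** (BLR, Theorem 3, sharpened). *Assume $(H_1)$–$(H_3)$, $(CM)$ and (3.1), and put $\gamma=(r+1)\sqrt{\|f_X\|_\infty/\delta}$. With probability at least $1-Ce^{-(\log n)^{5/4}}$,*
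$$\|\tilde f-f\|_{x,2}\le\min_{m\in\mathcal M_n}\Big\{(1+2\gamma)\|\mathcal K_mf-f\|_V+\frac52\,\hat\chi\sqrt{\frac{D_{m_1}D_{m_2}}{\hat\delta n}}\Big\},\tag{5.4}$$
*where $C$ depends only on $\phi_1,\phi_2,r,\eta,\gamma,\|f\|_\infty,\kappa$. Moreover, for every $q\ge1$,*
$$R_x(\tilde f,q)\le\tilde C_1\Big[\min_{m\in\mathcal M_n}\Big\{\|\mathcal K_mf-f\|_V+\sqrt{\frac{D_{m_1}D_{m_2}}{\delta n}}\Big\}\Big]_q+\frac{\tilde C_2}{\sqrt n},\tag{5.5}$$
*where $\tilde C_1$ depends only on $\phi_1,\phi_2,r,\eta,\gamma$, and $\tilde C_2$ only on $q$ and the parameters of $C$.*

The bias constant of BLR is $1+2(r+1)\|f_X\|_\infty/\delta$, which is at least $1+2\gamma$.

## 6. Proofs

The following lemma, proved in Appendix A, is our only deviation bound.

**Lemma 2.** *Let $U=U(X,Y)$ take values in a separable real Hilbert space. Let $s>0$ and $\theta,\varepsilon\in(0,1]$. If*
$$\mathbb E\|U\|^2\le s^2,\qquad\sup_{\|a\|\le1}\frac{\mathbb E\langle a,U\rangle^2}{s^2}\le\theta,\qquad\frac{2\|U\|}{s\sqrt n}\le\theta\quad\text{a.s.},$$
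*then $\|P_nU-\mathbb EU\|\le(1+\varepsilon)s/\sqrt n$ with probability at least $1-e^{-\varepsilon^2/(9\theta)}$.*

Three routine steps are common to both theorems.

*Conditioning.* Fix $\varepsilon\in(0,1/2]$, depending only on $\eta$, such that $(1-\varepsilon)^{-5}<1+\eta$. Note that $1+\varepsilon\le(1-\varepsilon)^{-1}$. Let $\Lambda=\{\sup_V|f_X/\hat f_X-1|\le\varepsilon\}$. On $\Lambda$, the function $\hat f_X$ is positive on $V$, and
$$(1-\varepsilon)\hat\delta\le\delta\le(1+\varepsilon)\hat\delta,\qquad\hat\delta\le2,\qquad\|\hat f_X\|_\infty\le2\|f_X\|_\infty.\tag{6.1}$$
We apply Lemma 2 conditionally on the second sample, on $\Lambda$. The constants in $O(\cdot)$ and the meaning of "$n$ large" depend only on the parameters allowed for $C$.

*Union bound.* By (6.1) and $(CK)$ or $(CM)$, there are $O(n^d)$ admissible bandwidths or models. Lemma 2 will be applied to $O(n^{2d})$ variables, always with $\theta=O((\log n)^{-3/2})$. For $n$ large, let $\Gamma$ be the event that $\Lambda$ and all the resulting bounds hold. For the remaining $n$, let $\Gamma=\emptyset$. Since $n^{2d}e^{-b(\log n)^{3/2}}=o(e^{-(\log n)^{5/4}})$ for every $b>0$, a union bound and (3.1) give
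$$\mathbb P(\Gamma^c)\le Ce^{-(\log n)^{5/4}}.$$

*Risk.* We shall check that the loss is $O(n^{3/2})$ on the whole sample space. The contribution of $\Gamma^c$ to the risk is then $O(n^{3/2})\,\mathbb P(\Gamma^c)^{1/q}\le\tilde C/\sqrt n$. On $\Gamma$, (6.1) replaces $\hat\delta$ and $\|\hat f_X\|_\infty$ by $\delta$ and $\|f_X\|_\infty$, up to factors of two.

It therefore suffices to prove (4.1) and (5.4) on $\Gamma$, together with the crude bound on the loss.

### 6.1 Proof for the kernel estimator

*Deviations.* Fix $h,h'\in\mathcal H_n$, and let $L$ be either $K_{h'}$ or $K_h*K_{h'}/\|K\|_1$. In both cases $L(u,v)=L_1(u)L_2(v)$, where $L_1(x-\cdot)$ vanishes outside $V$ and, by Young's inequality,
$$\|L_j\|_p\le\|K^{(j)}_{h'}\|_p\qquad(j=1,2;\ p=1,2,\infty).$$
Take
$$U=w(X)L_2(\cdot-Y),\qquad w(u)=\frac{L_1(x-u)}{\hat f_X(u)},\qquad s^2=\frac{(1+\varepsilon)\|K\|_2^2}{\hat\delta h'_Xh'_Y}.$$
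Then $\mathbb EU=(L*g)(x,\cdot)$, where $g=ff_X/\hat f_X$ on $V\times\mathbb R^{d_2}$ and $g=0$ elsewhere.

On $V$ we have $f_X/\hat f_X^2\le(1+\varepsilon)/\hat\delta$. Hence
$$\mathbb Ew(X)^2\le\frac{(1+\varepsilon)\|K^{(1)}\|_2^2}{\hat\delta h'_X},\qquad\mathbb E\|U\|_2^2\le s^2.$$
For $\|a\|_2\le1$ and $u\in V$, Young's inequality gives $\int\langle a,L_2(\cdot-v)\rangle^2f(u,v)\,dv\le\|f\|_\infty\|K^{(2)}\|_1^2$. Also,
$$\|U\|_2\le\frac{\|K^{(1)}\|_\infty\|K^{(2)}\|_2}{\hat\delta h'_X\sqrt{h'_Y}}.\tag{6.2}$$
By $(CK)$, it follows that
$$\frac{\mathbb E\langle a,U\rangle^2}{s^2}=O(h'_Y)=O\big((\log n)^{-2}\big),\qquad\frac{\|U\|_2}{s\sqrt n}=O\big((\hat\delta nh'_X)^{-1/2}\big)=O\big((\log n)^{-3/2}\big).$$
So Lemma 2 applies. Since $(1+\varepsilon)^{3/2}\le1+\eta$, condition (2.1) holds on $\Gamma$ with
$$g_h=K_h*g,\qquad g_{h,h'}=K_h*K_{h'}*g,\qquad c=(1+\|K\|_1)^{-1}.$$

*Bias.* For the kernels $L$ above and any function $\psi$, Minkowski's inequality gives $\|L*\psi\|_{x,2}\le\|K\|_1\|\psi\|_V$. Writing $g=f+(g-f)$, we obtain
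$$\|g_h-f\|_{x,2}\le\|K_h*f-f\|_V+\|K\|_1\|g-f\|_V,$$
$$\|g_{h'}-g_{h,h'}\|_{x,2}\le\|K\|_1\|K_h*f-f\|_V+\big(\|K\|_1+\|K\|_1^2\big)\|g-f\|_V.$$
By (6.1), $\|g-f\|_V\le2\|f\|_\infty^{1/2}\|\hat f_X-f_X\|_\infty/\delta$. Lemma 1 now gives (4.1) with the stated constants.

*Crude bound.* Inequality (6.2) does not require $\Lambda$. With $(CK)$, it shows that $\|\hat f_h\|_{x,2}=O(n^{3/2})$ everywhere. Since $\|f\|_{x,2}\le\|f\|_\infty^{1/2}$, Theorem 1 follows. ∎

### 6.2 Proofs for the projection estimator

Fix $m$ satisfying $(CM)$ and equip $\mathcal P_m$ with the scalar product $\mathbb E[p(X)p'(X)]$ between elements $p$ and $p'$. The polynomials vanishing at $x$ form a hyperplane. We can therefore choose an orthonormal basis $e_0,\dots,e_r$ with
$$e_1(x)=\dots=e_r(x)=0.$$
Put $N=\phi_1D_{m_1}/\delta$. By (5.1), every $p\in\mathcal P_m$ satisfies $p(u)^2\le\phi_1D_{m_1}\int p^2\le N\,\mathbb Ep(X)^2$. Maximising over the unit ball gives
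$$\sum_je_j(u)^2\le N.\tag{6.3}$$
For $u\in I_m$, the projection of a function $g$ is
$$\mathcal K_mg(u,\cdot)=\sum_je_j(u)\,\Pi\,\mathbb E[e_j(X)g(X,\cdot)].\tag{6.4}$$
By Cauchy–Schwarz, $\mathbb E|\sum_je_j(u)e_j(X)|\le\sqrt{N\,\mathbb P(X\in I_m)}\le\sqrt{N\|f_X\|_\infty|I_m|}=\gamma$. Therefore
$$\|\mathcal K_mg\|_{u,2}\le\gamma\|g\|_V\qquad(u\in I_m).\tag{6.5}$$

#### 6.2.1 Proof of Theorem 2

The stochastic part is the following statement.

**Proposition 1.** *On $\Gamma$, every $m$ satisfying the conditions in $(CM)$ obeys $\|\hat f_m-\mathcal K_mf\|_{x,2}\le\sigma(m)/2$.*

These conditions are stable under $\wedge$, and $\sigma(m\wedge m')\le\sigma(m')$. Thus (2.1) holds with $c=1/2$, $g_m=\mathcal K_mf$ and $g_{m,m'}=\mathcal K_{m\wedge m'}f$.

On $I_{m\wedge m'}\times\mathbb R$, each of $\mathcal K_m$ and $\mathcal K_{m'}$ is the tensor product of an orthogonal projection in $u$ and one in $y$. In each variable the ranges are nested, so $\mathcal K_{m'}\mathcal K_m=\mathcal K_{m\wedge m'}$. By (6.5),
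$$\|g_{m'}-g_{m,m'}\|_{x,2}=\|\mathcal K_{m'}(f-\mathcal K_mf)\|_{x,2}\le\gamma\|f-\mathcal K_mf\|_V.$$
Lemma 1 gives (5.4). Finally, (5.1)–(5.3), the eigenvalue threshold and $(CM)$ show that, on the whole sample space,
$$\|\hat f_m\|_{x,2}\le(1+\eta)^{2/5}\hat\delta^{-1}\phi_1D_{m_1}\sqrt{\phi_2D_{m_2}}=O(n^{3/2}).\qquad∎$$

#### 6.2.2 Proof of Proposition 1

On $\Lambda$, condition $(CM)$ gives $N/n\le2\phi_1(\log n)^{-3}$.

*The Gram matrix.* Apply Lemma 2 to the real variable $U=e_j(X)e_k(X)$, with $s=\varepsilon\sqrt n/(2r+2)$. By (6.3), both $|U|$ and $\mathbb EU^2$ are at most $N$. The hypotheses thus hold for $n$ large, with $\theta=O(N/n)$. On $\Gamma$, the matrix $M=(P_n[e_j(X)e_k(X)])_{j,k}$ therefore satisfies
$$\max_j\sum_k|M_{jk}-\mathbf 1_{j=k}|\le\varepsilon.\tag{6.6}$$
Its eigenvalues are then at least $1-\varepsilon$, so $P_n[p(X)^2]\ge(1-\varepsilon)\delta\int p^2$ for $p\in\mathcal P_m$. Hence the smallest eigenvalue of $\hat G$ is at least $(1-\varepsilon)^2\hat\delta>(1+\eta)^{-2/5}\hat\delta$, and $\hat f_m$ is given by (5.3).

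*The residuals.* For $0\le j\le r$, let
$$U_j=e_j(X)\big(\tau_Y-\mathcal K_mf(X,\cdot)\big).$$
When $X\in I_m$, we have $\mathbb E[\tau_Y\mid X]=\Pi f(X,\cdot)$. So (6.4) gives $\mathbb EU_j=0$.

By (6.5), $\|\mathcal K_mf\|_{u,2}\le B:=\gamma\|f\|_\infty^{1/2}$ on $I_m$. Put $s=\sqrt{\phi_2D_{m_2}}+B$. Then $\|U_j\|_2\le s|e_j(X)|$, whence
$$\mathbb E\|U_j\|_2^2\le s^2,\qquad\frac{\|U_j\|_2}{s\sqrt n}\le\sqrt{N/n}=O\big((\log n)^{-3/2}\big).$$
For $\|a\|_2\le1$ and $u\in I_m$, (5.2) gives $\int\langle a,\tau_v\rangle^2f(u,v)\,dv\le\|f\|_\infty$. Therefore
$$\frac{\mathbb E\langle a,U_j\rangle^2}{s^2}\le\frac{2\|f\|_\infty+2B^2}{\phi_2D_{m_2}}=O\big((\log n)^{-2}\big).$$
So Lemma 2 applies. For $n$ large, $B\le\varepsilon\sqrt{\phi_2D_{m_2}}$, and we obtain on $\Gamma$
$$\max_j\|P_nU_j\|_2\le(1+\varepsilon)^2\sqrt{\phi_2D_{m_2}/n}.\tag{6.7}$$

*Conclusion.* On $I_m$, write $(\hat f_m-\mathcal K_mf)(u,\cdot)=\sum_ke_k(u)\Delta_k$, with $\Delta_k\in H_{m_2}$. By (5.3), $P_n[p(X)(\tau_Y-\hat f_m(X,\cdot))]=0$ for all $p\in\mathcal P_m$. For $p=e_j$, this reads
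$$\sum_kM_{jk}\Delta_k=P_nU_j.$$
Taking the index $j$ with the largest $\|\Delta_j\|_2$ and using (6.6), we get $(1-\varepsilon)\max_j\|\Delta_j\|_2\le\max_j\|P_nU_j\|_2$. Only $e_0$ is nonzero at $x$, so (6.3), (6.7) and (6.1) yield
$$\|\hat f_m-\mathcal K_mf\|_{x,2}=|e_0(x)|\,\|\Delta_0\|_2\le\frac{(1+\varepsilon)^2}{(1-\varepsilon)^{3/2}}\sqrt{\frac{\phi_1\phi_2D_{m_1}D_{m_2}}{\hat\delta n}}.$$
The prefactor is at most $1+\eta$ and $\hat\chi\ge\chi_0$. The right-hand side is therefore at most $\sigma(m)/2$. ∎

## Appendix A. Proof of Lemma 2

Put $\xi_i=(U(X_i,Y_i)-\mathbb EU)/(s\sqrt n)$. These are independent copies of a centred vector $\xi$ with
$$\mathbb E\|\xi\|^2\le\frac1n,\qquad\mathbb E\langle a,\xi\rangle^2\le\frac\theta n\quad(\|a\|\le1),\qquad\|\xi\|\le\theta.$$
Define
$$\Phi(z)=\min_{t\ge1}\frac12\Big(t+\frac{\|z\|^2}t\Big).$$
Then $\Phi(z)\ge\|z\|$ and $\Phi(0)=1/2$, and the minimum is attained at $t=\max(1,\|z\|)$. Fix $z$, use this same $t$ at $z+\xi$, and expand the square:
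$$\Phi(z+\xi)\le\Phi(z)+W,\qquad W=\langle z/t,\xi\rangle+\tfrac12\|\xi\|^2.$$
Since $\|z/t\|\le1$ and $\theta\le1$,
$$\mathbb EW\le\frac1{2n},\qquad W\le\frac{3\theta}2,\qquad(\mathbb EW^2)^{1/2}\le\sqrt{\frac\theta n}+\frac\theta{2\sqrt n}\le\frac32\sqrt{\frac\theta n}.$$
Take $\lambda=2\varepsilon/(9\theta)$, so that $\lambda W\le1$. The inequality $e^w\le1+w+w^2$, valid for $w\le1$, gives
$$\mathbb Ee^{\lambda W}\le1+\frac\lambda{2n}+\frac{9\lambda^2\theta}{4n}\le e^{\lambda(1+\varepsilon)/(2n)}.$$
This bound does not depend on $z$. Integrating out $\xi_n,\dots,\xi_1$ in turn, we find
$$\mathbb Ee^{\lambda\|\xi_1+\dots+\xi_n\|}\le\mathbb Ee^{\lambda\Phi(\xi_1+\dots+\xi_n)}\le e^{\lambda/2}\,e^{\lambda(1+\varepsilon)/2}=e^{\lambda(1+\varepsilon/2)}.$$
By Markov's inequality, $\mathbb P(\|\xi_1+\dots+\xi_n\|>1+\varepsilon)\le e^{-\lambda\varepsilon/2}=e^{-\varepsilon^2/(9\theta)}$. ∎

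## Appendix B. The inclusion $I_m\subset V$ cannot be omitted

This appendix is not used in the proofs.

Take $x=0$, $A=1/4$, $r=0$, $X$ uniform on $[-1/2,1/2]$ and $\hat f_X=f_X$. Let $H_j$ be the space of histograms on $2^j$ equal bins of $[0,1]$. Let $k_n=2^j$ be the least power of two exceeding $(\log n)^2$, and let $\zeta\in H_{j+1}$ take the values $1$ and $-1$ alternately. Set
$$f(t,\cdot)=\mathbf 1_{[0,1]}+\zeta\,\mathbf 1_{t\notin V},\qquad\mathcal M_n=\{m,m'\},\quad m=(j+1,j),\quad m'=(j,j+1).$$
Then $\|f\|_\infty=\|f_X\|_\infty=\delta=\phi_1=\phi_2=1$ and $\kappa=0$, so the constants in the theorem do not vary with $n$. The displayed inequalities of $(CM)$ hold for $n$ large.

Since $\zeta\perp H_j$, both $\mathcal K_mf(t,\cdot)$ and $\mathcal K_{m\wedge m'}f(t,\cdot)$ equal $\mathbf 1_{[0,1]}$ on $V$. Half of $I_{m'}=[0,1/k_n)$ lies outside $V$, so $\mathcal K_{m'}f(0,\cdot)=\mathbf 1_{[0,1]}+\zeta/2$.

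With probability tending to one, each of the three estimators passes the eigenvalue threshold. At $x$ it is then a histogram with at most $2k_n$ bins, built from a number of observations of order $n/k_n$. Its distance to the corresponding projection thus tends to zero in probability. The penalties also tend to zero.

Consequently $\mathcal A(m)\to1/2$ and $\mathcal A(m')\to0$ in probability. The rule selects $m'$ with probability tending to one, and its loss tends to $1/2$. But the right-hand side of (5.4) is at most $\frac52\sigma(m)\to0$, whatever the bias constant.
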